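\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A rank condition for the maximum principle of forward-backward
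stochastic Volterra integral equations\\ with constrained mean trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study controlled forward-backward stochastic Volterra integral equations on
$[0,T]$ with Lipschitz, continuously differentiable coefficients. The free term
of the backward equation is a control with values in a compact set, the
ordinary control takes values in a closed convex set, and the mean trajectory
$EY(\cdot)$ is constrained. We show that the dependence of the generator on
$Z(s,t)$ can make this infinite-dimensional constraint behave like a
finite-dimensional one. If a rank condition holds at each time of $[0,S]$,
$S<T$, then for every closed set of target curves on $[0,S]$ the maximum
principle holds with a nonzero, square integrable Fritz John multiplier. For
affine systems with compact control sets, whose attainable mean curves lie in no
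closed hyperplane, the condition is also necessary, and it holds exactly when
these curves fill a ball of $L^2(0,S)$. Under an equality constraint on all of
$[0,T]$, nonzero square integrable multipliers need not exist. We obtain one in
a larger space when the generator is uniformly nondegenerate and asymptotically
homogeneous in $Z$, and the target is continuous and ends in the interior of the
convex hull of the range allowed for the free term.
\bigskip

\section{Introduction}

Volterra integral equations are a standard model for systems with memory. When
such a system is controlled and is driven by a Brownian motion $B$, its adjoint
equation is a backward stochastic Volterra integral equation (BSVIE). Yong
\cite{Y06,Y08} developed the theory of these equations, and in \cite{Y07} he
used them to measure the risk of a position process $\psi(\cdot)$. Their
generator at time $t$ may depend on $Z(s,t)$, $s>t$, which is the integrand at
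time $t$ in the martingale representation of the later value $Y(s)$.

Wei and Xiao \cite{WX} proposed to control the forward-backward system
\begin{equation}\label{state}
\left\{
\begin{aligned}
X(t)&=f(t)+\int_0^t b(t,s,X(s),u(s))\,ds+\int_0^t\sigma(t,s,X(s),u(s))\,dB_s,\\
Y(t)&=\psi(t)+\int_t^T g(t,s,X(s),Y(s),Z(s,t),u(s))\,ds-\int_t^T Z(t,s)\,dB_s
\end{aligned}
\right.
\end{equation}
through both $u(t)\in K$ and $\psi(t)\in\bar K$, under the constraint
\begin{equation}\label{eqc}
EY(t)=\rho(t)\quad\text{for a.e. }t.
\end{equation}
They combined the terminal perturbation method of \cite{EPQ,JZ} with Ekeland's
principle. Since \eqref{eqc} is a continuum of equations, their approximate
multipliers lie on the unit sphere of an infinite-dimensional space. Only a weak
limit can be extracted. If this limit is zero, the maximum principle says
nothing, and Example \ref{ex3} shows that this can be unavoidable under the
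assumptions of \cite{WX}. So the question remains: when does an optimal control
of this problem have a nonzero multiplier?

The maximum principles of Shi, Wang and Yong \cite{SWY}, Wang and Zhang
\cite{WZ}, Wang and Yong \cite{WY} and Hamaguchi \cite{H} concern stochastic
Volterra systems without state constraints. In abstract control theory one
keeps the limit from vanishing by assuming that the linearized attainable set,
minus the target, has finite codimension (Fattorini \cite{Fa}, Li and Yong
\cite{LY}). This hypothesis was reduced to a priori estimates, and tested on
several partial and stochastic differential equations, in \cite{LLZ,LLZZ}. At
first sight it cannot hold for \eqref{eqc} with bounded controls. If $g=0$, for
instance, the attainable curves are uniformly bounded and are nowhere dense in
$L^2$.

The argument $Z(s,t)$ changes this. Let $\gamma$ be a unit vector of $L^2(0,S)$,
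and suppose that $Y(s)=\operatorname{sign}\int_0^S\gamma\,dB$ for $s>S$. Then
$EZ(s,t)=\sqrt{2/\pi}\,\gamma(t)$ for $t<S$. Thus bounded values at late times
can feed an arbitrary square integrable function into the mean at early times.
This is the Gaussian form of Banach's theorem \cite{Ba} that the lacunary
Fourier coefficients of a bounded function can be any square summable sequence.
We turn it into a condition $(\mathbf R_a)$ on the system at a single time $a$.
For affine systems, $(\mathbf R_a)$ says that one linear map into the
finite-dimensional state space of $Y$ is onto.

We assume throughout that the coefficients of \eqref{state} are Lipschitz and
$C^1$, that $g_\zeta$ is also continuous in $t$, that $K$ is closed and convex,
and that $\bar K$ is compact. Our results are the following.

(i) Let $S<T$, and let $(\mathbf R_a)$ hold along the optimal control for all
$a\in[0,S]$. Then a nonzero multiplier $(\lambda,h)\in[0,\infty)\times L^2(0,S)$
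exists for every closed set of target curves on $[0,S]$ (Theorem \ref{MP}). No
condition of Slater or Robinson type is needed. Neither the target set nor
$\bar K$ has to be convex, and the condition obtained for $\psi$ is a global
minimum condition.

(ii) Let the system be affine and $K$ compact, and suppose that the attainable
mean curves lie in no closed hyperplane. Then the rank condition is necessary
and sufficient for the maximum principle to hold for all costs and all $\rho$.
It is also equivalent to the attainable curves having an interior point in
$L^2(0,S)$ (Theorem \ref{sharp}). For a backward equation with constant
coefficients it becomes an algebraic test. In particular, a single two-valued
control can reach an open set of $\R^m$-valued curves (Example \ref{ex2}).

(iii) The rank condition always fails at $a=T$. For the constraint \eqref{eqc}
on all of $[0,T]$ we nevertheless obtain a nonzero multiplier with
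$\int_0^T\|h\|_{L^2(0,s)}ds<\infty$ (Theorem \ref{full}). Here we assume that
$g$ is uniformly nondegenerate and asymptotically homogeneous in $Z$, and that
$\rho$ is continuous with $\rho(T)$ interior to $\conv\bar K$. Even then $h$
need not be square integrable.

Rank conditions for steering a linear stochastic differential equation to a
target at one terminal time go back to Peng \cite{P}; see \cite{GLZ,SYZ} for
recent mean-field versions. In (ii) the target is a whole curve, and the
controls are bounded.

We take the penalty scheme from \cite{Fa,LY,WX} and the duality method from
\cite{Y07,Y08}. The main new step is Lemma \ref{key}. It locates the first time
at which the approximate multipliers lose mass, and tests them against controls
multiplied by a truncated Wiener integral of those multipliers. It needs only
strong continuity of the linearized system with respect to the control, whereas
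\cite[Theorem 2.1]{LLZZ} requires continuity that is uniform over the directions
of variation.

Section 2 fixes notation and recalls the basic estimate for BSVIEs. Section 3
states the problem and proves (i)--(iii). Section 4 verifies the rank condition
for two nonlinear classes and for constant coefficients, and gives the
counterexample.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration
$(\cF_t)$, and write $E_t=E[\,\cdot\,|\cF_t]$.

\subsection{Notations}

Matrices carry the trace inner product, and $\top$ denotes the adjoint of a
linear map. The columns of $\zeta\in\R^{m\times d}$ are $\zeta_1,\dots,\zeta_d$.
The letter $C$ stands for constants that may change from line to line.

Let $\LL$ be the Hilbert space of progressively measurable processes on $[0,T]$,
with values in a Euclidean space that is clear from the context, and with
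\[
(y,y')=E\int_0^T\la y,y'\ra\,ds,\qquad \|y\|^2=(y,y)<\infty,\qquad
\|y\|_I=\|1_Iy\|.
\]
We regard $L^2(0,S)=L^2(0,S;\R^m)$ as the subspace of deterministic processes
that vanish after $S$. For $y\in\LL$, the process $s\mapsto E_\alpha y(s)$ is
denoted by $E_\alpha y$. Since the filtration is Brownian,
$\alpha\mapsto E_\alpha y$ is continuous in $\LL$. We define $\cZ y(s,t)$, $t<s$,
by
\[
y(s)=Ey(s)+\int_0^s\cZ y(s,t)\,dB_t .
\]

For a closed set $\cC\subset L^2(0,S)$, let $\cN_\cC(\rho)$ be the limiting
normal cone at $\rho\in\cC$ (see \cite{M}). It consists of the weak limits of
sequences $h_n$ for which there are $\rho_n\to\rho$ in $\cC$ and $\eps_n\to0$
with
\[
(h_n,\rho'-\rho_n)\le\eps_n\|\rho'-\rho_n\|+o(\|\rho'-\rho_n\|)
\quad\text{as }\rho'\to\rho_n\text{ in }\cC .
\]
For convex $\cC$ this is the usual normal cone.

\subsection{Backward Stochastic Volterra Integral Equations}

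The backward equation in \eqref{state} is understood in the sense of the adapted
M-solutions of \cite{Y08}. This means that $Z(s,t)=\cZ Y(s,t)$ for $t<s$. As the
generator does not contain $Z(t,s)$, the equation is equivalent to the one
obtained by applying $E_t$ to it. We use the following case of the
well-posedness theorem of \cite{Y08}.

\begin{lemma}\label{wp}
Let $G(t,s,y,\zeta)$ be measurable, progressively measurable in $s$, uniformly
Lipschitz in $(y,\zeta)$, and zero at $(y,\zeta)=0$. For each $F\in\LL$ the
equation
\[
y(t)=F(t)+E_t\int_t^TG(t,s,y(s),\cZ y(s,t))\,ds
\]
has a unique solution in $\LL$. It satisfies $\|y\|_{[a,T]}\le C\|F\|_{[a,T]}$
for all $a\in[0,T]$, where $C$ depends only on $T$ and the Lipschitz constant.
\end{lemma}

The estimate also applies to the difference of two solutions. In particular, the
equation on $(a,T]$ determines $y$ on $(a,T]$.

\section{Stochastic optimization problem}

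\subsection{Formulation of the problem}

In \eqref{state}, let $Y$ and $\psi$ take values in $\R^m$. The dimensions of
$X$ and $u$ are arbitrary. The set $\cU$ of admissible controls consists of the
pairs $(\psi,u)$ such that $\psi$ is $\mathcal B[0,T]\otimes\cF_T$-measurable
with values in $\bar K$, and $u\in\LL$ has values in $K$. The cost is
\begin{equation}\label{cost}
\begin{aligned}
J=E\Big[\phi(X(T))&+\int_0^T\big(q(\psi(s))+k(s,X(s),Y(s),u(s))\big)\,ds\\
&+\int_0^T\!\!\int_t^Tl(t,s,X(s),Y(s),Z(s,t),u(s))\,ds\,dt\Big].
\end{aligned}
\end{equation}
By Fubini's theorem, the functional of \cite{WX} has this form. The following
assumptions are in force from now on.

\begin{description}
\item[$(\mathbf A_1)$] The maps $b,\sigma,g,k,l$ are jointly measurable and
progressively measurable in $s$, and $\phi$ is $\cF_T$-measurable. All are
continuously differentiable in $(x,y,\zeta,u)$. For each $(s,\omega)$, $g_\zeta$
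is continuous in $(t,x,y,\zeta,u)$.
\item[$(\mathbf A_2)$] $f\in\LL$ and $E|f(T)|^2<\infty$. The derivatives of
$b,\sigma,g$ in $(x,y,\zeta,u)$ are bounded, and so are the values of
$b,\sigma,g$ at $(x,y,\zeta,u)=0$.
\item[$(\mathbf A_3)$] The maps $\phi,k,l$ are integrable at $(x,y,\zeta,u)=0$.
Their derivatives are bounded by $C(|x|+|y|+|\zeta|+|u|)$ plus a square
integrable function of the remaining variables.
\item[$(\mathbf A_4)$] $K$ is nonempty, closed and convex, $\bar K$ is nonempty
and compact, and $q$ is continuous on $\bar K$.
\end{description}

Given $S\in(0,T]$ and a closed set $\cC\subset L^2(0,S)$, the problem is
\begin{equation}\label{P}
\text{minimize }J\quad\text{subject to}\quad(\psi,u)\in\cU,\quad
EY|_{[0,S]}\in\cC .
\end{equation}
The constraint \eqref{eqc} corresponds to $\cC=\{\rho\}$. We write
$\cA_S\subset L^2(0,S)$ for the set of all curves $EY|_{[0,S]}$ produced by
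admissible controls.

The state and the cost depend on $(\psi,u)$ only through
\[
w=(\bar\psi,\bar q,u),\qquad \bar\psi(t)=E_t\psi(t),\quad
\bar q(t)=E_tq(\psi(t)).
\]
Put $\Lambda=\conv\{(\xi,q(\xi)):\xi\in\bar K\}$ and $W=\Lambda\times K$, and let
$\cW$ be the closed convex set of $W$-valued elements of $\LL$. Because $\psi$
need not be adapted, nothing is lost by passing to the convex hull.

\begin{lemma}\label{convex}
As $(\psi,u)$ runs through $\cU$, the process $w$ runs through all of $\cW$.
\end{lemma}

\begin{proof}
The set $\Lambda$ is compact and convex, so $w\in\cW$. Conversely, let
$w\in\cW$. By Carath\'eodory's theorem and measurable selection,
$(\bar\psi,\bar q)=\sum_{i=1}^{m+2}\alpha_i\,(\xi_i,q(\xi_i))$ with progressive
$\xi_i\in\bar K$ and progressive weights $\alpha_i\ge0$ of sum one. Let $U_t$ be
the standard normal distribution function evaluated at
$(B^1_T-B^1_t)/\sqrt{T-t}$. It is uniform on $(0,1)$ and independent of $\cF_t$.
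Set $\psi(t)=\xi_i(t)$ when
$\sum_{j<i}\alpha_j(t)\le U_t<\sum_{j\le i}\alpha_j(t)$.
\end{proof}

We write $X^w,Y^w,J(w)$ for the state and the cost. They are defined for every
$w\in\LL$, with $\bar\psi$ in place of $\psi$ and $\bar q$ in place of
$q(\psi)$. Let $V$ be the linear span of $W-W$. Fix a point $w^0$ in the
relative interior of $W$, and $r_0>0$ such that $w^0+v\in W$ whenever $v\in V$
and $|v|\le r_0$. Let $\cV_a$ be the space of $V$-valued elements of $\LL$ that
vanish on $[0,a]$.

\subsection{Variational equation}

For $w\in\LL$ and a direction $v=(\hat\psi,\hat q,\hat u)\in\LL$, consider
\begin{equation}\label{var}
\left\{
\begin{aligned}
x(t)&=\int_0^t[b_x(t,s)x(s)+b_u(t,s)\hat u(s)]\,ds
 +\int_0^t[\sigma_x(t,s)x(s)+\sigma_u(t,s)\hat u(s)]\,dB_s,\\
y(t)&=\hat\psi(t)+E_t\int_t^T[g_x(t,s)x(s)+g_y(t,s)y(s)
 +g_\zeta(t,s)\cZ y(s,t)+g_u(t,s)\hat u(s)]\,ds,
\end{aligned}
\right.
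\end{equation}
where the derivatives are evaluated along $w$ and its state. Put $L_wv=y$. Let
$J'_wv$ be the linear expression in $x(T),x,y,\cZ y,\hat q,\hat u$ obtained by
differentiating \eqref{cost} under the integral signs.

For an interval $I=[\alpha,\beta]\subset[0,T]$ define
\[
\cT^w_Iy\,(t)=1_I(t)\,E\int_\beta^Tg_\zeta(t,s)\cZ y(s,t)\,ds .
\]
This function depends only on the restriction of $E_\beta y$ to $(\beta,T]$, and
\begin{equation}\label{Tbound}
\|\cT^w_Iy\|\le C\|E_\beta y\|_{[\beta,T]} .
\end{equation}

\begin{lemma}\label{diff}
The following hold, with constants independent of $w$.
\begin{enumerate}
\item[\rm(i)] The map $w\mapsto Y^w$ is Lipschitz in $\LL$, $J$ is continuous,
and $\sup_tE|X^w(t)-X^{w'}(t)|^2\le C\|u-u'\|^2$. The derivatives of $Y^w$ and
$J(w)$ in the direction $v$ are $L_wv$ and $J'_wv$.
\item[\rm(ii)] $\|L_w\|\le C$ and $\|J'_w\|\le C(1+\|w\|)$. If $w_n\to w$ and
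$v_n\to v$ in $\LL$, then $L_{w_n}v_n\to L_wv$ and $J'_{w_n}v_n\to J'_wv$.
\item[\rm(iii)] If $v$ vanishes on $[0,\beta]$ and $\eta$ is a bounded
$\cF_\beta$-measurable scalar, then $L_w(\eta v)=\eta L_wv$ on $(\beta,T]$.
\item[\rm(iv)] For $y=L_wv$ and $I=[\alpha,\beta]$ we have
$\|Ey-E\hat\psi-\cT^w_Iy\|_I\le C|I|^{1/2}\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds in (i) and (ii) follow from Gronwall's inequality, Lemma \ref{wp} and
$(\mathbf A_3)$.

Suppose that the coefficients of \eqref{var} are replaced by uniformly bounded
ones that converge to them in measure. The difference of the two solutions
solves the new system, with free terms in which the differences of the
coefficients multiply the fixed functions $x,y,\cZ y,\hat u$. These terms tend
to zero by dominated convergence. So the solutions converge in $\LL$, and the
values $x(T)$ converge in $L^2(\Omega)$. This applies to the coefficients along
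$w_n$. It also applies to the difference quotients of the state, which solve
\eqref{var} with the derivatives averaged along a segment. In both cases the
derivatives of $\phi,k,l$ converge in mean square, by $(\mathbf A_3)$ and
Vitali's theorem. This proves (i) and (ii).

In (iii), $x$ vanishes on $[0,\beta]$, and $\cZ(\eta y)(s,t)=\eta\cZ y(s,t)$ for
$\beta<t<s$. Multiply \eqref{var} by $\eta$ and use uniqueness on $(\beta,T]$.

For (iv), take expectations in \eqref{var}. The terms with $g_x,g_y,g_u$ are at
most $C\|v\|$ for every $t$. The remaining error is
$E\int_t^\beta g_\zeta\cZ y(s,t)\,ds$. Its squared norm on $I$ is at most
$C|I|\,E\int_I\int_t^\beta|\cZ y(s,t)|^2ds\,dt\le C|I|\,\|y\|^2$.
\end{proof}

Fix $w^*\in\cW$, with state $(X^*,Y^*)$, and write $L=L_{w^*}$ and
$J'=J'_{w^*}$. For $a<s$, $e\in\R^m$ and $\theta\in\R^{m\times d}$ put
\[
\Gamma_a(s;e,\theta)=\liminf_{(t,x,y,u)\to(a,X^*(s),Y^*(s),u^*(s))}\
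\inf_\zeta\ \la e,g_\zeta(t,s,x,y,\zeta,u)\theta\ra .
\]
This function is measurable, since the infima may be taken over rational points.
It satisfies
\begin{equation}\label{Glip}
|\Gamma_a(s;e,\theta)-\Gamma_a(s;e',\theta')|
\le C\big(|e-e'|\,|\theta|+|e'|\,|\theta-\theta'|\big).
\end{equation}

\begin{definition}
Let $a\in[0,T]$. The \emph{rank condition} $(\mathbf R_a)$ holds at $w^*$ if for
every unit vector $e\in\R^m$ there are $v_1,\dots,v_d\in\cV_a$ such that the
matrix process $y=(Lv_1,\dots,Lv_d)$ satisfies
\begin{equation}\label{rank}
E\int_a^T\Gamma_a(s;e,E_ay(s))\,ds>0 .
\end{equation}
\end{definition}

\begin{remark}\label{affine}
If $g$ is affine in $(x,y,\zeta,u)$, then $(\mathbf R_a)$ says that the linear
map
\[
\cV_a^d\ni(v_1,\dots,v_d)\longmapsto
\sum_{j=1}^dE\int_a^TE_a[g_{\zeta_j}(a,s)]\,Lv_j(s)\,ds\in\R^m
\]
has rank $m$. In general we take an infimum over $\zeta$, because a perturbation
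that is small in $\LL$ may change $Z(\cdot,t)$ by a large amount on a small set
of times $t$. The directions $v_j$ are not required to point into $\cW$. The
condition involves neither the cost nor the target set, and it fails for $a=T$.
\end{remark}

\subsection{Variational inequality}

We use Ekeland's principle \cite{E} in the following form. If $F\ge0$ is
continuous on a complete metric space and $F(z^*)\le\eps^2$, then some point $z$
within distance $\eps$ of $z^*$ minimizes $F+\eps\operatorname{dist}(\cdot,z)$.

The next lemma is stated in a Banach space, since it will be used again in
Subsection \ref{whole}. Put $R(w)=(EY^w-EY^*)|_{[0,S]}$. Let $\cY$ be a Banach
space continuously embedded in $L^2(0,S)$. Let $\cD$ be a linear subspace of
$\LL$ such that, for $w\in\cW$ and $v\in\cD$,
\begin{equation}\label{Ydiff}
\eps^{-1}\big(R(w+\eps v)-R(w)\big)\longrightarrow EL_wv|_{[0,S]}
\quad\text{in }\cY\text{ as }\eps\downarrow0 .
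\end{equation}
The value of $h\in\cY^*$ at this limit is written $(h,L_wv)$. By Lemma
\ref{diff}, one may take $\cY=L^2(0,S)$ and $\cD=\LL$.

\begin{lemma}\label{approx}
Let $\cC_0\subset\cY$ be closed with $0\in\cC_0$. Let $j_n\to J(w^*)$ and
$r_n\to0$ in $\cY$, and suppose that for each $n$ no $w\in\cW$ satisfies both
$J(w)\le j_n$ and $R(w)\in r_n+\cC_0$. Then there are $w_n\to w^*$ in $\cW$,
$\eps_n\to0$, $\lambda_n\ge0$ and $h_n\in\cY^*$ such that $R(w_n)\to0$ in $\cY$,
$\lambda_n^2+\|h_n\|_{\cY^*}^2\to1$, and
\begin{equation}\label{AVI}
\lambda_nJ'_{w_n}v+(h_n,L_{w_n}v)\ge-\eps_n\|v\|
\quad\text{for all }v\in\cD\text{ with }w_n+v\in\cW .
\end{equation}
Moreover, $\lambda_n=0$ if $J(w_n)<j_n$. If $\cY=L^2(0,S)$, the weak limit of any
subsequence of $h_n$ lies in $\cN_{\cC_0}(0)$.
\end{lemma}

\begin{proof}
The pairs $(w,\rho)\in\cW\times\cC_0$ with $R(w)\in\cY$ form a complete metric
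space under
\[
\|w-w'\|+\|R(w)-R(w')\|_\cY+\|\rho-\rho'\|_\cY .
\]
Put $\Theta(j,r)=((j^+)^2+\|r\|_\cY^2)^{1/2}$ and
$F_n(w,\rho)=\Theta(J(w)-j_n,R(w)-r_n-\rho)$. Then $F_n$ is continuous and
strictly positive, and $\eps_n^2:=F_n(w^*,0)\to0$. Let $(w_n,\rho_n)$ be the
point given by Ekeland's principle.

The function $\Theta$ is sublinear, $1$-Lipschitz and nondecreasing in $j$. Let
$\partial_n$ be its subdifferential at $(J(w_n)-j_n,R(w_n)-r_n-\rho_n)$. As
$\Theta$ is positive there, $\partial_n$ is a weak$^*$ compact convex set of
pairs $(\lambda,h)$ with $\lambda\ge0$ and $\lambda^2+\|h\|_{\cY^*}^2=1$. If
$J(w_n)<j_n$, all these pairs have $\lambda=0$. Let $\partial'_n$ be obtained by
adding to $h$ the closed ball of radius $\eps_n$ in $\cY^*$.

Compare $(w_n,\rho_n)$ with $(w_n+\eps v,\rho_n)$ and let $\eps\downarrow0$. For
each $v$ as in \eqref{AVI} we get
\[
\max_{(\lambda,h)\in\partial'_n}
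\big\{\lambda J'_{w_n}v+(h,L_{w_n}v)+\eps_n\|v\|\big\}\ge0 .
\]
The expression in braces is convex in $v$, and it is affine and weak$^*$
continuous on the compact convex set $\partial'_n$. By the minimax theorem
\cite{Fan}, the infimum over $v$ and the maximum can be interchanged. So one pair
$(\lambda_n,h_n)$ serves for all $v$.

If $\cY=L^2(0,S)$, then $\Theta$ is Fr\'echet differentiable where it is
positive. Varying $\rho$ in $\cC_0$ gives
$(h_n,\rho-\rho_n)\le2\eps_n\|\rho-\rho_n\|+o(\|\rho-\rho_n\|)$.
\end{proof}

The following lemma shows that the approximate multipliers cannot disappear in
the limit.

\begin{lemma}\label{key}
Let $S<T$, and let $(\mathbf R_a)$ hold at $w^*$ for all $a\in[0,S]$. Suppose
that $w_n\to w^*$ in $\LL$, that $h_n\to0$ weakly in $L^2(0,S)$, and that
\begin{equation}\label{small}
\sup\{(h_n,L_{w_n}v):v\in\cV_0,\ |v|\le1\}\longrightarrow0 .
\end{equation}
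Then $\|h_n\|\to0$.
\end{lemma}

\begin{proof}
Suppose not. Along a subsequence, the measures $|h_n(t)|^2dt$ converge weakly to
a nonzero measure on $[0,S]$. Let $a$ be the smallest point of its support. For
$0<\delta<T-a$ put $\alpha=(a-\delta)^+$, $\beta=a+\delta$ and
$I=[\alpha,\beta]$. For each fixed $\delta$,
\begin{equation}\label{first}
\|h_n\|_{[0,\alpha]}\to0,\qquad\liminf_n\|h_n\|_I>0 .
\end{equation}

\textbf{(1).} We first make the rank condition uniform. By \eqref{Glip}, the
left side of \eqref{rank} is continuous in $(e,v_1,\dots,v_d)$. So the $v_j$ may
be taken bounded and zero on a right neighbourhood of $a$. By compactness, the
unit sphere of $\R^m$ is covered by closed sets
$\mathbb S_1,\dots,\mathbb S_\ell$ such that one such tuple
$(v^i_1,\dots,v^i_d)$ serves for all $e\in\mathbb S_i$. Put
$y^i=(Lv^i_1,\dots,Lv^i_d)$, and let $(X_n,Y_n,u_n)$ belong to $w_n$.

We claim that there are $c,\delta_0>0$ and $n_0$ such that
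\begin{equation}\label{unif}
E\int_\beta^T\inf_\zeta\la e,g_\zeta(t,s,X_n(s),Y_n(s),\zeta,u_n(s))\,
E_\alpha y^i(s)\ra\,ds\ge c
\end{equation}
whenever $\delta\le\delta_0$, $n\ge n_0$, $t\in I$ and $e\in\mathbb S_i$.
Otherwise the left side has upper limit at most zero along a sequence on which
$i$ is fixed, $\delta\to0$, $n\to\infty$, $t\to a$, and $e$ converges in
$\mathbb S_i$. We may assume that $(X_n,Y_n,u_n)\to(X^*,Y^*,u^*)$ almost
everywhere along it. Replacing $e$ by its limit and $E_\alpha y^i$ by $E_ay^i$
changes the left side by $o(1)$. The integrand is then bounded below by
$-C|E_ay^i|$, and Fatou's lemma contradicts \eqref{rank}. This proves the claim.
We decrease $\delta_0$ so that all $v^i_j$ vanish on $[0,a+\delta_0]$.

\textbf{(2).} We now build the test directions. Fix $\delta\le\delta_0$ and
$N\ge1$. Along a further subsequence there is one index $i$ for which the sets
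\[
I_n=\{t\in I:h_n(t)\ne0,\ h_n(t)/|h_n(t)|\in\mathbb S_i\}
\]
satisfy $\|h_n\|_{I_n}\ge\ell^{-1/2}\|h_n\|_I>0$. We drop this index and put
\[
\gamma_n=\frac{1_{I_n}|h_n|}{\|h_n\|_{I_n}},\qquad
G^j_n=\int_I\gamma_n\,dB^j,\qquad
\eta^j_n=(-N)\vee(G^j_n\wedge N),\qquad
\tilde v_n=\sum_{j=1}^d\eta^j_nv_j .
\]
Each $G^j_n$ is standard normal and independent of $\cF_\alpha$. Hence
$\epsilon(N)=\|G^j_n-\eta^j_n\|_{L^2(\Omega)}$ depends only on $N$, and it tends
to zero as $N\to\infty$. We have $\tilde v_n\in\cV_\beta$, $|\tilde v_n|\le CN$
and $\|\tilde v_n\|\le C$. Here and below, $C$ is independent of $n$, $N$ and
$\delta$. Put $\tilde y_n=L_{w_n}\tilde v_n$. By \eqref{small},
\begin{equation}\label{tozero}
(h_n,\tilde y_n)\to0 .
\end{equation}

\textbf{(3).} We estimate the same quantity from below. The contribution of
$[0,\alpha]$ tends to zero by \eqref{first}. On $(\beta,T]$, Lemma
\ref{diff}(ii) and (iii) give
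\begin{equation}\label{late}
\tilde y_n=\sum_j\eta^j_ny_j+o(1)\quad\text{in norm.}
\end{equation}
The random variables $\int_\beta^T\la h_n,y_j\ra\,ds$ tend to zero almost
surely, because $h_n\to0$ weakly. They tend to zero in $L^1(\Omega)$ by
dominated convergence. Since $|\eta^j_n|\le N$, the contribution of $(\beta,T]$
also tends to zero.

On $I$, Lemma \ref{diff}(iv) gives
$\|E\tilde y_n-\cT^{w_n}_I\tilde y_n\|_I\le C\sqrt\delta$. Put
$\check y_n=\sum_jG^j_nE_\alpha y_j$ on $(\beta,T]$, and let
$\varpi(\delta)=\max_i\|(E_\beta-E_\alpha)y^i\|$. Note that
$\varpi(\delta)\to0$ as $\delta\to0$. By \eqref{late} and the independence of
$G^j_n$ from $\cF_\alpha$,
\[
\|E_\beta\tilde y_n-\check y_n\|_{[\beta,T]}
\le CN\varpi(\delta)+C\epsilon(N)+o(1).
\]
For $t\in I$ and $s>\beta$ we have $\cZ\check y_n(s,t)=\gamma_n(t)E_\alpha y(s)$.
So \eqref{unif} gives
\[
(h_n,\cT^{w_n}_I\check y_n)\ge c\int_{I_n}|h_n|\gamma_n\,dt
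=c\|h_n\|_{I_n}\ge c\,\ell^{-1/2}\|h_n\|_I .
\]
Using \eqref{Tbound} and collecting these estimates, we obtain
\[
(h_n,\tilde y_n)\ge\|h_n\|_I
\big(c\,\ell^{-1/2}-C\epsilon(N)-CN\varpi(\delta)-C\sqrt\delta\big)-o(1).
\]
Choose first $N$ and then $\delta$ so that the bracket is positive. By
\eqref{first}, this contradicts \eqref{tozero}.
\end{proof}

\begin{theorem}\label{VIthm}
Let $S<T$, and let $(\mathbf R_a)$ hold at $w^*\in\cW$ for all $a\in[0,S]$. Put
$\rho^*=EY^*|_{[0,S]}$. In each of the two cases below there is a nonzero pair
$(\lambda,h)\in[0,\infty)\times L^2(0,S)$ such that
\begin{equation}\label{VI}
\lambda J'(w-w^*)+(h,L(w-w^*))\ge0\quad\text{for all }w\in\cW .
\end{equation}
\begin{enumerate}
\item[\rm(i)] $w^*$ is optimal for \eqref{P}. Then the pair can be chosen with
$h\in\cN_\cC(\rho^*)$.
\item[\rm(ii)] $\rho^*$ is not an interior point of $\cA_S$. Then the pair can
be chosen with $\lambda=0$.
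\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma \ref{approx} with $\cY=L^2(0,S)$ and $\cD=\LL$. In case (i), take
$\cC_0=\cC-\rho^*$, $r_n=0$ and $j_n=J(w^*)-1/n$. Case (ii) does not involve the
cost, so we may assume that $\phi,q,k,l$ are zero. Take $\cC_0=\{0\}$, $j_n=1/n$,
and $r_n\to0$ with $\rho^*+r_n\notin\cA_S$. Then $\lambda_n=0$.

Along a subsequence, $(\lambda_n,h_n)$ converges weakly to some $(\lambda,h)$.
Taking $v=w-w_n$ in \eqref{AVI} and using Lemma \ref{diff}(ii), we get
\eqref{VI}.

Suppose that $(\lambda,h)=0$. For $v\in\cV_0$ with $|v|\le1$, apply \eqref{AVI}
to the direction $w^0-r_0v-w_n$. This gives
\[
r_0(h_n,L_{w_n}v)\le(h_n,L_{w_n}(w^0-w_n))+C(\lambda_n+\eps_n).
\]
The right side does not depend on $v$. It tends to zero, since
$L_{w_n}(w^0-w_n)$ converges strongly. Lemma \ref{key} now gives $\|h_n\|\to0$,
which contradicts $\lambda_n^2+\|h_n\|^2\to1$.
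\end{proof}

\subsection{Maximum principle}

Let $w\in\cW$, $\lambda\ge0$ and $h\in L^2(0,T)$. Evaluate all derivatives along
$w$, and write $\phi_x=E\phi_x+\int_0^T\pi\,dB$. The adjoint system is
\begin{align}
p(s)={}&h(s)+\lambda k_y(s)+\int_0^s[\lambda l_y(t,s)+g_y(t,s)^\top p(t)]\,dt
 +\int_0^sE_t[\lambda l_\zeta(t,s)+g_\zeta(t,s)^\top p(t)]\,dB_t,\label{adp}\\
H_\iota(s)={}&\lambda k_\iota(s)
 +\int_0^s[\lambda l_\iota(t,s)+g_\iota(t,s)^\top p(t)]\,dt
 +\lambda b_\iota(T,s)^\top E_s\phi_x+\lambda\sigma_\iota(T,s)^\top\pi(s)\notag\\
&+E_s\int_s^T[b_\iota(t,s)^\top H_x(t)+\sigma_\iota(t,s)^\top\cZ H_x(t,s)]\,dt,
 \qquad\iota=x,u.\label{adH}
\end{align}
Equation \eqref{adp} is a linear forward equation with bounded kernels, and
Picard iteration gives its unique solution in $\LL$. For $\iota=x$, \eqref{adH}
is a BSVIE covered by Lemma \ref{wp}. For $\iota=u$, it defines $H_u$.

\begin{definition}
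A pair $(\lambda,h)$ is a \emph{multiplier} for $(\psi^*,u^*)\in\cU$ if the
solution of \eqref{adp}--\eqref{adH} along $w^*$ satisfies, for almost every
$(t,\omega)$,
\begin{equation}\label{min}
\begin{gathered}
\la p(t),\psi^*(t)\ra+\lambda q(\psi^*(t))
=\min_{\xi\in\bar K}\{\la p(t),\xi\ra+\lambda q(\xi)\},\\
\la H_u(t),u-u^*(t)\ra\ge0\quad\text{for all }u\in K .
\end{gathered}
\end{equation}
\end{definition}

\begin{lemma}\label{dual}
For all $v\in\LL$,
\begin{equation}\label{duality}
\lambda J'_wv+(h,L_wv)
=E\int_0^T\big(\la p,\hat\psi\ra+\lambda\hat q+\la H_u,\hat u\ra\big)\,ds .
\end{equation}
Consequently, \eqref{VI} and \eqref{min} are equivalent.
\end{lemma}

\begin{proof}
Compute $(p,y)$ once from \eqref{adp} and once from \eqref{var}, using Fubini's
theorem and the It\^o isometry. The terms with $g_y$ and $g_\zeta$ cancel. It
follows that $(h,y)$, plus the terms of $\lambda J'_wv$ that contain $y$ or
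$\cZ y$, equals
\[
(p,\hat\psi)+E\int_0^T\!\!\int_0^s
\la p(t),g_x(t,s)x(s)+g_u(t,s)\hat u(s)\ra\,dt\,ds .
\]
Next insert the equation for $x(T)$ into $E\la\phi_x,x(T)\ra$. Let $H^0_\iota$
denote the first line of the right side of \eqref{adH}. We obtain
\[
\lambda J'_wv+(h,y)
=(p,\hat\psi)+\lambda E\int_0^T\hat q\,ds+(H^0_x,x)+(H^0_u,\hat u).
\]
Pairing the forward equation in \eqref{var} with $H_x$ gives
$(H_x,x)=(H_x-H^0_x,x)+(H_u-H^0_u,\hat u)$. This proves \eqref{duality}.

In \eqref{VI}, let $w$ equal a point of a countable dense subset of $W$ on a
progressive set, and $w^*$ elsewhere. We see that \eqref{VI} holds exactly when
$w^*(t)$ minimizes
$(\xi,\bar q,u)\mapsto\la p(t),\xi\ra+\lambda\bar q+\la H_u(t),u\ra$ over $W$
almost everywhere. The condition on $u$ is the second line of \eqref{min}. The
minimum over $\Lambda$ equals the minimum in the first line of \eqref{min}. The
left side of that line is at least this minimum, and its conditional expectation
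given $\cF_t$ is $\la p(t),\bar\psi^*(t)\ra+\lambda\bar q^*(t)$. So the two
conditions on $\psi^*$ are equivalent.
\end{proof}

Lemma \ref{convex}, Theorem \ref{VIthm} and Lemma \ref{dual} give our first main
result.

\begin{theorem}\label{MP}
Assume $(\mathbf A_1)$--$(\mathbf A_4)$, and let $S<T$. Let $(\psi^*,u^*)\in\cU$
satisfy $(\mathbf R_a)$ for all $a\in[0,S]$, and put $\rho^*=EY^*|_{[0,S]}$.
\begin{enumerate}
\item[\rm(i)] If $(\psi^*,u^*)$ is optimal for \eqref{P}, where $\cC$ is any
closed set, then it has a nonzero multiplier
$(\lambda,h)\in[0,\infty)\times L^2(0,S)$ with $h\in\cN_\cC(\rho^*)$.
\item[\rm(ii)] If $(\psi^*,u^*)$ has no multiplier $(0,h)$ with
$0\ne h\in L^2(0,S)$, then every curve in some $L^2(0,S)$-neighbourhood of
$\rho^*$ is exactly the mean trajectory of an admissible control.
\end{enumerate}
\end{theorem}

\subsection{Necessity of the rank condition}

In this subsection $b,\sigma,g$ are affine in $(x,y,\zeta,u)$, with coefficients
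that may be random. Then $L$, $\cT_I$ and $(\mathbf R_a)$ do not depend on the
control.

If $\cA_S$ lies in a closed hyperplane with normal $h$, then $(0,h)$ is a
multiplier for every admissible control, and the maximum principle carries no
information. We exclude this case. It cannot occur when $\conv\bar K$ has an
interior point, because \eqref{duality} would then force $p=0$, and hence $h=0$.

\begin{theorem}\label{sharp}
Assume $(\mathbf A_1)$--$(\mathbf A_4)$. Let the system be affine, $K$ compact
and $0<S\le T$. Suppose that $\cA_S$ lies in no closed hyperplane of $L^2(0,S)$.
Then the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $(\mathbf R_a)$ holds for every $a\in[0,S]$.
\item[\rm(b)] $\cA_S$ has an interior point in $L^2(0,S)$.
\item[\rm(c)] For every cost \eqref{cost} satisfying the standing assumptions
and every $\rho\in L^2(0,S)$, each optimal control of \eqref{P} with
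$\cC=\{\rho\}$ has a nonzero multiplier in $[0,\infty)\times L^2(0,S)$.
\end{enumerate}
In particular, all three fail if $S=T$, or if $g$ does not depend on $\zeta$.
\end{theorem}

\begin{proof}
Condition (a) forces $S<T$, so it implies (c) by Theorem \ref{MP}(i). In the
rest of the proof we take $q=0$. Define $\cE:\cV_0\to L^2(0,S)$ by
$\cE v=ELv|_{[0,S]}$. The set $\cA_S$ is a translate of $\cE(\cW-w^0)$, so the
hypothesis says that $\cE$ has dense range. At $w^*=w^0$, inequality \eqref{VI}
with $\lambda=0$ gives $\cE^*h=0$, and hence $h=0$. Thus (a) implies (b), by
Theorem \ref{VIthm}(ii).

Now suppose that $(\mathbf R_a)$ fails for some $a\in[0,S]$. We show that (b) and
(c) fail. Let $\Sigma_j(t)$ be the bounded process
$s\mapsto1_{\{s>t\}}E_t[g_{\zeta_j}(t,s)]$. By $(\mathbf A_1)$, the map
$t\mapsto\Sigma_j(t)$ is continuous in $\LL$. By Remark \ref{affine} there is a
unit vector $e$ such that $\kappa_j=\Sigma_j(a)^\top e$ satisfies
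\begin{equation}\label{ann}
(\kappa_j,Lv)=0\quad\text{for all }v\in\cV_a\text{ and all }j .
\end{equation}

\textbf{(1).} Choose intervals $I_n=[\alpha_n,\beta_n]\subset[0,S]$ that contain
$a$ and have lengths $\delta_n\downarrow0$. Put $h_n=\delta_n^{-1/2}1_{I_n}e$ and
$\varphi_n=\cE^*h_n$. We claim that
\begin{equation}\label{L1}
E\int_0^T|\varphi_n|\,ds\to0 .
\end{equation}

Let $v_n=\varphi_n/|\varphi_n|$, with $0/0=0$, and let $(x_n,y_n)$ solve
\eqref{var} for this direction. The quantity in \eqref{L1} is $(h_n,y_n)$. By
Lemma \ref{diff}(iv) and $|v_n|\le1$, it equals $(h_n,\cT_{I_n}y_n)+o(1)$. In the
last expression we may replace $\Sigma_j(t)^\top e$ by $E_{\alpha_n}\kappa_j$,
since their distance in $\LL$ tends to zero uniformly for $t\in I_n$. The It\^o
isometry then gives
\[
(h_n,y_n)=\sum_jE\int_{\beta_n}^TG^j_n\,\la E_{\alpha_n}\kappa_j,y_n\ra\,ds+o(1),
\qquad G^j_n=\delta_n^{-1/2}(B^j_{\beta_n}-B^j_{\alpha_n}).
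\]
As $\kappa_j$ is bounded, truncating $G^j_n$ at $\pm N$ causes an error that is
small for large $N$, uniformly in $n$. So fix $j$ and $N$, and let $\eta_n$ be
the truncated variable. Since $E_{\alpha_n}\kappa_j\to\kappa_j$, it suffices to
prove that
\begin{equation}\label{goal}
(\kappa_j,1_{(\beta_n,T]}\eta_ny_n)\to0 .
\end{equation}

For $\chi\in\LL$, let $L^0\chi$ be the component $y$ of the solution of
\eqref{var} when $v=0$ and $\chi$ is added to the right side of the forward
equation. The operator $L^0$ is bounded. For $r\le\beta_n<t$, let $\chi^r_n(t)$
be the right side of the equation for $x_n(t)$ with both integrals stopped at
$r$, and put $\chi^r_n=0$ on $[0,\beta_n]$. Then $\chi^r_n(t)$ is
$\cF_r$-measurable and $\|\chi^r_n\|\le C$. Also
$\|\chi^{\beta_n}_n-\chi^{\alpha_n}_n\|\le C\sqrt{\delta_n}$, because
$\sup_tE|x_n(t)|^2\le C$. As in Lemma \ref{diff}(iii), uniqueness gives
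\[
\eta_ny_n=L(1_{(\beta_n,T]}\eta_nv_n)+L^0(\eta_n\chi^{\beta_n}_n)
\quad\text{on }(\beta_n,T].
\]
Both terms on the right are bounded in $\LL$, and
$\|\kappa_j\|_{[0,\beta_n]}\to0$. By \eqref{ann}, the left side of \eqref{goal}
therefore equals $(L^{0*}\kappa_j,\eta_n\chi^{\alpha_n}_n)+o(1)$. The variable
$\eta_n$ is $\cF_{\beta_n}$-measurable and $E_{\alpha_n}\eta_n=0$. Hence
\[
|(L^{0*}\kappa_j,\eta_n\chi^{\alpha_n}_n)|
\le CN\|(E_{\beta_n}-E_{\alpha_n})L^{0*}\kappa_j\|\to0 .
\]
This proves \eqref{L1}. Since $W$ is bounded, the width of $\cA_S$ in the unit
direction $h_n$ tends to zero. So (b) fails.

\textbf{(2).} We show that the effect of a control can be reproduced on an event
of small probability. Fix $c>0$ and put
\[
A_\delta=\{|B^1_\delta|\le c\sqrt\delta\},\qquad
\eta_\delta=1_{A_\delta}/P(A_\delta)-1 .
\]
The probability of $A_\delta$ depends only on $c$. Let $v\in\cV_0$ vanish near
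time zero, and put $y=Lv$. We claim that
\begin{equation}\label{thin}
\cE(\eta_\delta v)\to0\quad\text{as }\delta\to0 .
\end{equation}
On $(\delta,S]$ this function equals $E[\eta_\delta(E_\delta y-Ey)]$, by Lemma
\ref{diff}(iii), and so it tends to zero there. On $I=[0,\delta]$ it equals
$\cT_I(\eta_\delta Ey)+o(1)$, by Lemma \ref{diff}(iv) and \eqref{Tbound}. Write
$\eta_\delta=\int_0^\delta z_\delta\,dB^1$. Since $\eta_\delta$ is even in $B$,
we have $Ez_\delta(t)=0$ for almost every $t$. Thus
\[
\cT_I(\eta_\delta Ey)(t)
=E\int_\delta^Tz_\delta(t)\,[\Sigma_1(t)-\Sigma_1(0)](s)\,Ey(s)\,ds,
\]
because $\Sigma_1(0)$ is deterministic. The norm of this function is at most
$C\sup_{t\le\delta}\|\Sigma_1(t)-\Sigma_1(0)\|$, which proves \eqref{thin}.

\textbf{(3).} The progressive subsets $D$ of $[0,T]\times\Omega$, modulo null
sets, form a complete metric space under $\|1_D-1_{D'}\|$. Let $(v_i)$ be a dense
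sequence in $\cV_0$ whose terms vanish near time zero. For $i,\nu\ge1$ consider
the open sets
\begin{align*}
\mathcal O_{i,\nu}&=\{D:\|\cE(1_Dv)-\cE v_i\|<1/\nu\text{ for some }v\in\cV_0\},\\
\mathcal O_\nu&=\{D:\|1_D\varphi_n\|<1/\nu\text{ for some }n\ge\nu\}.
\end{align*}
Both are dense. For the first, add $(\delta,T]\times A_\delta$ to a given set and
take $v=(1+\eta_\delta)v_i$, with $c$ small and then $\delta$ small, using
\eqref{thin}. For the second, remove $\{|\varphi_n|>(2\nu\sqrt T)^{-1}\}$ from a
given set, with $n$ large, using \eqref{L1}.

By Baire's theorem some $D$ belongs to all these sets. The map
$v\mapsto\cE(1_Dv)$ then has dense range, so $h\mapsto1_D\cE^*h$ is injective.
After passing to a subsequence we also have
\[
\sum_n\Big(E\int_0^T|\varphi_n|\,ds+\|1_D\varphi_n\|\Big)<\infty .
\]

\textbf{(4).} For a bounded real sequence $(c_n)$, the process
$\varphi=\sum_nc_n\varphi_n$ is integrable, and $1_D\varphi\in\LL$. Suppose that
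the equation $1_D\cE^*h=1_D\varphi$ had a solution $h\in L^2(0,S)$ for every such
sequence. By the closed graph theorem, $(c_n)\mapsto h$ would be bounded on
$\ell^\infty$. For a finitely supported sequence, however, $h=\sum c_nh_n$, and
$\|\sum_{n\le N}\pm h_n\|\ge\sqrt N$ for suitable signs. So we can fix $(c_n)$ for
which the equation has no solution.

Take $J(w)=-(1_D\varphi,w)$. This cost has the form \eqref{cost} and satisfies
$(\mathbf A_3)$, because for $\chi\in\LL$
\[
(\chi,\bar\psi)=(\chi,Y)-E\int_0^T\!\!\int_t^T
\la\chi(t),g(t,s,X(s),Y(s),Z(s,t),u(s))\ra\,ds\,dt .
\]
Let $w^*=w^0$ on $D$. Off $D$, let $w^*$ be a measurable choice of a minimizer of
$\la\varphi,\cdot\ra$ over $W$. Put $\rho=EY^*|_{[0,S]}$.

If $w\in\cW$ is feasible, then $(\varphi_n,w-w^*)=0$ for all $n$. Since $w-w^*$
is bounded, $E\int_0^T\la\varphi,w-w^*\ra\,ds=0$. Therefore
\[
J(w)-J(w^*)=E\int_0^T1_{D^c}\la\varphi,w-w^*\ra\,ds\ge0,
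\]
and $w^*$ is optimal. On $D$ the control $w^*$ is relatively interior to $W$. So
\eqref{VI} implies $1_D\cE^*h=\lambda1_D\varphi$. By the choice of $\varphi$ we
get $\lambda=0$, and then $h=0$. Thus (c) fails.
\end{proof}

\subsection{Constraints up to the terminal time}\label{whole}

We return to nonlinear systems and impose \eqref{eqc} on all of $[0,T]$, with
$\rho$ continuous as in \cite{WX}. By Theorem \ref{sharp}, the space $L^2(0,T)$
is in general too small for the multipliers. We use instead
\[
\cM=\Big\{h\in L^2_{\rm loc}[0,T):\
\|h\|_\cM=\int_0^T\|h\|_{[0,s]}\,ds<\infty\Big\},
\]
and we make two further assumptions.

\begin{description}
\item[$(\mathbf B_1)$] There is $c_0>0$ such that for each unit vector
$e\in\R^m$ some $\theta\in\R^{m\times d}$ with $|\theta|\le1$ satisfies
$\la e,g_\zeta\theta\ra\ge c_0$ for all values of $(\omega,t,s,x,y,\zeta,u)$.
\item[$(\mathbf B_2)$] For each $\eps>0$ there is $C_\eps$ such that
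$|g-g_\zeta\zeta|\le\eps|\zeta|+C_\eps(1+|x|+|y|+|u|)$.
\end{description}

Condition $(\mathbf B_2)$ holds if $g$ is affine in $\zeta$. It also holds if
$g=g^1(\zeta)+g^2(t,s,x,y,u)$ and each component of $g^1$ is convex or concave.
Indeed, a convex Lipschitz function $G$ satisfies
$-G(0)\le G_\zeta\zeta-G\le G(2\zeta)-2G(\zeta)=o(|\zeta|)$.

Put $t_i=T(1-2^{-i})$ for $i\ge0$. Let $\cY$ be the separable Banach space of
$r\in L^2(0,T)$ such that $2^i\|r\|_{[t_i,t_{i+1}]}\to0$, normed by the supremum
of these numbers. Its dual consists of the functions $h$ with
$\sum_i2^{-i}\|h\|_{[t_i,t_{i+1}]}<\infty$. This sum is equivalent to
$\|h\|_\cM$, because
\[
\sum_i1_{[t_{i+1},t_{i+2})}(s)\,\|h\|_{[t_i,t_{i+1}]}\le\|h\|_{[0,s]}
\le\sum_i1_{[t_i,T)}(s)\,\|h\|_{[t_i,t_{i+1}]} .
\]
So $\cY^*=\cM$. For $h\in\cM$, equation \eqref{adp} has a unique solution that
is square integrable on every $[0,\tau]$ with $\tau<T$.

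\begin{lemma}\label{obs}
Let $w\in\cW$, $h\in\cM$ and $\lambda=0$. Write \eqref{adp} as $p=h+A+M$, where
$A$ is the Lebesgue integral and $M$ is the It\^o integral. Put
$\Pi(s)=\int_0^s|p|\,dt$. Then, with constants independent of $w$,
\begin{equation}\label{est}
C^{-1}\|h\|_{[0,s]}\le\|p\|_{[0,s]}\le C\|h\|_{[0,s]},\qquad
\|\Pi\|\le C\|h\|_\cM .
\end{equation}
Under $(\mathbf B_1)$ we also have
\begin{equation}\label{observe}
\|h\|_\cM\le C\,E\int_0^T|p|\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $|\cdot|_r$ be the norm of $L^r(\Omega)$. The Burkholder--Davis--Gundy and
Minkowski inequalities give
\[
|A(s)|_4^2+|M(s)|_4^2\le C\int_0^s|p(t)|_4^2\,dt
\le C\|h\|^2_{[0,s]}+C\int_0^s\big(|A|_4^2+|M|_4^2\big)\,dt .
\]
Applying this to the Picard iterates and using Fatou's lemma, we get
\begin{equation}\label{L4}
|A(s)|_4+|M(s)|_4\le C\|h\|_{[0,s]} .
\end{equation}
This gives the upper bound for $\|p\|_{[0,s]}$. The lower bound follows from
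$h=Ep-EA$ and $|A|\le C\Pi$. By Minkowski's inequality and \eqref{L4},
\[
\|\Pi\|\le\int_0^T|p(t)|_2\sqrt{T-t}\,dt
\le C\|h\|_\cM+T\sum_i2^{-i}\|h\|_{[t_i,t_{i+1}]}\le C\|h\|_\cM .
\]

The inequality in $(\mathbf B_1)$ is preserved by conditional expectation. Hence
$|E_t[g_\zeta(t,s)]^\top p(t)|\ge c_0|p(t)|$, and so
$|M(s)|_2\ge c_0\|p\|_{[0,s]}\ge C^{-1}\|h\|_{[0,s]}$. H\"older's inequality gives
$|M(s)|_2^3\le|M(s)|_1|M(s)|_4^2$. Together with \eqref{L4}, this yields
$\|h\|_{[0,s]}\le C\,E|M(s)|$. Finally, $M=(p-A)-E(p-A)$, so
$E\int_0^T|M|\,ds\le C\,E\int_0^T|p|\,ds$. This proves \eqref{observe}.
\end{proof}

By linearity and the bound on $\Pi$, equation \eqref{adH} has a solution in $\LL$
for all $(\lambda,h)\in[0,\infty)\times\cM$, and this solution depends
continuously on $h$. So the definition of a multiplier extends to $h\in\cM$.

\begin{theorem}\label{full}
Assume $(\mathbf A_1)$--$(\mathbf A_4)$, $(\mathbf B_1)$ and $(\mathbf B_2)$. Let
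$\rho$ be continuous on $[0,T]$, with $\rho(T)$ in the interior of $\conv\bar K$
in $\R^m$. Then each optimal control of \eqref{P} with $S=T$ and $\cC=\{\rho\}$
has a nonzero multiplier $(\lambda,h)\in[0,\infty)\times\cM$.
\end{theorem}

\begin{proof}
\textbf{(1).} Let $\cD$ consist of the $v\in\LL$ whose component $\hat\psi$
vanishes on some interval $[\tau,T]$ with $\tau<T$. For such $v$, let $y$ be
either $L_wv$ or a quotient $\eps^{-1}(Y^{w+\eps v}-Y^w)$. The corresponding
forward component satisfies $\sup_tE|x(t)|^2\le C\|\hat u\|^2$. So for
$t_i\ge\tau$, Lemma \ref{wp} gives
\begin{equation}\label{tail}
2^i\|y\|_{[t_i,T]}\le C\big(\|x\|_{[t_i,T]}+\|\hat u\|_{[t_i,T]}\big)
\le C\big(2^{-i/2}\|\hat u\|+\|\hat u\|_{[t_i,T]}\big).
\end{equation}
The right side tends to zero, uniformly in $w$ and $\eps$. Together with Lemma
\ref{diff}(i), this proves \eqref{Ydiff}. Approximating $h$ by $1_{[0,t_i]}h$, we
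also see that \eqref{duality} holds for $h\in\cM$ and $v\in\cD$.

Apply Lemma \ref{approx} with $\cC_0=\{0\}$, $r_n=0$ and $j_n=J(w^*)-1/n$. Along a
subsequence, $(\lambda_n,h_n)$ has a weak$^*$ limit $(\lambda,h)$. For $w\in\cW$
and $\tau<T$, use in \eqref{AVI} the direction
\[
v_n=\big(1_{[0,\tau]}(\bar\psi-\bar\psi_n),\
1_{[0,\tau]}(\bar q-\bar q_n),\ u-u_n\big).
\]
These directions converge in $\LL$. By Lemma \ref{diff}(ii) and \eqref{tail},
$EL_{w_n}v_n$ converges in $\cY$. So we may pass to the limit, and the argument
of Lemma \ref{dual} gives \eqref{min}. It remains to prove that
$(\lambda,h)\ne0$.

\textbf{(2).} Suppose that $(\lambda,h)=0$. Then $\|h_n\|_\cM$ is bounded, and it
is bounded away from zero for large $n$. Let $p_n=h_n+A_n+M_n$ and $\Pi_n$ be
given by Lemma \ref{obs} for $(w_n,h_n)$. By the assumption on $\rho$, there are
$r>0$, $\tau_0<T$ and a bounded Borel function $\rho_0$, equal to $\rho$ on
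$[\tau_0,T]$, such that the closed ball of radius $r$ about $\rho_0(t)$ lies in
$\conv\bar K$ for all $t$.

In the direction $v_n$ take $u=u_n$ and $\bar\psi=\rho_0-rp_n/|p_n|$, and let
$\bar q$ be the least value for which $(\bar\psi,\bar q)\in\Lambda$. Then
\eqref{AVI} and \eqref{duality} give
\begin{equation}\label{inward}
r\,E\int_0^\tau|p_n|\,dt
\le E\int_0^\tau\la p_n,\rho_0-\bar\psi_n\ra\,dt+C(\lambda_n+\eps_n),
\end{equation}
with $C$ independent of $\tau$. For fixed $\tau<T$, the integral on the right is,
by \eqref{duality}, the value of $h_n$ at a sequence that converges in $\cY$. So
it tends to zero, and therefore
\begin{equation}\label{loc}
E\int_0^\tau|p_n|\,dt\to0\quad\text{for every }\tau<T .
\end{equation}
Thus $\Pi_n\to0$ in measure. By \eqref{est}, $\Pi_n$ is bounded in $\LL$, so it
tends to zero weakly.

\textbf{(3).} We show that \eqref{loc} also holds for $\tau=T$. Let
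$(X_n,Y_n,Z_n)$ be the state of $w_n$. The variables
$\bar\psi_n(t)+E_t\int_t^Tg(t,s,X_n(s),0,0,u_n(s))\,ds$ are bounded in
$L^2(\Omega)$, uniformly in $t$ and $n$. So Lemma \ref{wp} gives
$\|Y_n\|^2_{[t,T]}\le C(T-t)$, and hence $\int_t^T|Y_n(s)|_2\,ds\le C(T-t)$. The
function $s\mapsto\|h_n\|_{[0,s]}$ is nondecreasing. Integrating the last bound
over its level sets and using \eqref{est}, we obtain
\begin{equation}\label{hardy}
E\int_0^T\!\!\int_0^s|p_n(t)|\,|Z_n(s,t)|\,dt\,ds
\le C\int_0^T\|h_n\|_{[0,s]}\,|Y_n(s)|_2\,ds\le C\|h_n\|_\cM\le C .
\end{equation}

Put $\tilde Y_n=Y_n-EY_n$. With $g$ and $g_\zeta$ evaluated along $w_n$, the
state equation reads
\[
\bar\psi_n-\rho_0=(\rho-\rho_0)+R(w_n)
+\Big[\tilde Y_n-E_t\int_t^Tg_\zeta Z_n(s,t)\,ds\Big]
-E_t\int_t^T[g-g_\zeta Z_n(s,t)]\,ds .
\]
Pair each of the four terms with $p_n(t)$, take the expectation, and integrate
over $[0,T]$. The following estimates also show that the time integrals converge
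absolutely.

The first term is bounded and vanishes after $\tau_0$. Its contribution tends to
zero by \eqref{loc}.

Since $Ep_n=h_n+EA_n$, the second term contributes at most
$C\|h_n\|_\cM\|R(w_n)\|_\cY$, which tends to zero.

In the third term, $E\la h_n,\tilde Y_n\ra=0$. By \eqref{hardy}, Fubini's theorem
and the It\^o isometry, the contribution of $M_n$ cancels that of $g_\zeta Z_n$.
What remains is $(A_n,\tilde Y_n)$, whose absolute value is at most
$C(\Pi_n,|\tilde Y_n|)$. This tends to zero, since $\Pi_n\to0$ weakly and
$|\tilde Y_n|$ converges strongly.

By $(\mathbf B_2)$ and \eqref{hardy}, the fourth term contributes at most
\[
C\eps+C_\eps\big(\Pi_n,1+|X_n|+|Y_n|+|u_n|\big)=C\eps+o(1).
\]

In \eqref{inward} let $\tau\uparrow T$, then $n\to\infty$, and finally
$\eps\to0$. We find $E\int_0^T|p_n|\,dt\to0$. By \eqref{observe},
$\|h_n\|_\cM\to0$, which is a contradiction.
\end{proof}

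\begin{remark}
For nonlinear systems we have proved only that the rank condition is sufficient.
We do not know whether $(\mathbf B_2)$ can be removed from Theorem \ref{full}.
\end{remark}

\section{Examples}

We begin with two nonlinear classes for which the rank condition holds at every
control.

\begin{example}\label{ex1}
Assume $(\mathbf B_1)$. Fix $a<T$ and a unit vector $e$, and let $\theta$ be the
matrix given by $(\mathbf B_1)$.

(a) Suppose that $\conv\bar K$ has an interior point. Choose $v_j\in\cV_a$ with
$\hat u=0$ and
\[
\hat\psi(t)=\theta_j-E_t\int_t^Tg_y(t,s)\theta_j\,ds,\qquad t>a .
\]
Then $Lv_j=\theta_j$ on $(a,T]$, so $(\mathbf R_a)$ holds.

If, in addition, $E_t\psi^*(t)$ is interior to $\conv\bar K$ almost everywhere,
then a multiplier with $\lambda=0$ has $p=0$, and hence $h=0$. So Theorem
\ref{MP}(i) holds with $\lambda=1$ when this control is optimal, and in any case
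$\rho^*$ is interior to $\cA_S$. Such controls are dense in $\cW$. Therefore, for
$S<T$, the interior of $\cA_S$ in $L^2(0,S)$ is dense in $\cA_S$. This applies,
for instance, to $m=1$ and $\bar K=\{0,1\}$.

(b) Let $\bar K$ be arbitrary, and let $K$ have an interior point. Suppose that
$g=g^1(t,s,\zeta)+g^2(s,x,y,u)$ and that $g^2_u(g^2_u)^\top$ is uniformly positive
definite. Choose $v_j\in\cV_a$ with $\hat\psi=0$ and
\[
\hat u(s)=(g^2_u)^\top\big(g^2_u(g^2_u)^\top\big)^{-1}
\big[\theta_j-g^2_xx(s)-(T-s)g^2_y\theta_j\big],\qquad s>a .
\]
Here $x$ solves the linear forward equation obtained by inserting this feedback
into \eqref{var}. Then $Lv_j(t)=(T-t)\theta_j$ on $(a,T]$, so $(\mathbf R_a)$
holds. When $\bar K$ is a single point, the control acts only under the integral
sign, and \eqref{eqc} is a pure state equality constraint. Theorem \ref{MP}
applies to it on $[0,S]$ even if $K$ is bounded.
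\end{example}

For constant coefficients the rank condition is algebraic.

\begin{example}\label{ex2}
Let $K$ be compact and $S<T$, and consider
\[
Y(t)=\psi(t)+\int_t^T\Big[A_0Y(s)+\sum_{j=1}^dA_jZ_j(s,t)+Fu(s)\Big]ds
-\int_t^TZ(t,s)\,dB_s .
\]
Let $\mathbb V_0$ be the span of $\bar K-\bar K$ and $F(K-K)$. Let $\mathbb V$ be
the smallest subspace of $\R^m$ that contains $\mathbb V_0$ and is invariant
under $A_0,\dots,A_d$. Then $\cA_S$ has an interior point in $L^2(0,S)$ if and
only if
\begin{equation}\label{kalman}
\mathbb V=\R^m\qquad\text{and}\qquad\operatorname{rank}[A_1,\dots,A_d]=m .
\end{equation}

To prove this, note that \eqref{kalman} is equivalent to
$\sum_{j\ge1}A_j\mathbb V=\R^m$. For $v\in\cV_0$, the process $Lv$ takes values in
$\mathbb V$. So if \eqref{kalman} fails, then $(\mathbf R_a)$ fails. In that case
$\cA_S$ has no interior point, either by Theorem \ref{sharp} or because it lies
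in a hyperplane.

Now assume \eqref{kalman}. Let $a<T$, let $h\in L^2(0,T)$ vanish on $[0,a]$, and
suppose that $(h,Lv)=0$ for all $v\in\cV_a$. We show that $h=0$. Take $\lambda=0$
in \eqref{adp}. Then $p$ vanishes on $[0,a]$, and $H_u(s)=F^\top\int_0^sp\,dt$. So
\eqref{duality} shows that $p$ is orthogonal to $\mathbb V_0$ almost everywhere.
The process $\tilde p=p-Ep$ satisfies
\[
d\tilde p=A_0^\top\tilde p\,ds+\sum_{j\ge1}A_j^\top p\,dB^j .
\]
If a vector $\xi$ is orthogonal to $\tilde p$ almost everywhere, it follows that
$A_0\xi$ is orthogonal to $\tilde p$, and that $A_j\xi$ is orthogonal to $p$, and
hence to $\tilde p$, for $j\ge1$. Such vectors therefore form an invariant
subspace containing $\mathbb V_0$. So $p$ is orthogonal to
$\sum_{j\ge1}A_j\mathbb V=\R^m$, which gives $p=0$ and $h=0$.

With $a=0$, this shows that $\cA_S$ lies in no closed hyperplane. With
$h=1_{(a,T]}A_j^\top e$, it shows that $(\mathbf R_a)$ holds, since
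$A_j^\top e\ne0$ for some $j\ge1$. Theorem \ref{sharp} now gives an interior
point.

For instance, let $d=1$, let $A_1$ be the identity, and let $F=0$. Take
$\bar K=\{0,\xi\}$, where $\xi,A_0\xi,\dots,A_0^{m-1}\xi$ span $\R^m$. Then one
two-valued control attains exactly every curve in a ball of $L^2(0,S;\R^m)$.
\end{example}

The last example shows that $\cM$ cannot be replaced by $L^2(0,T)$ in Theorem
\ref{full}.

\begin{example}\label{ex3}
Let $T=m=d=1$, $\bar K=[-1,1]$, $q=0$ and $\rho=0$, and consider
\[
Y(t)=\psi(t)+\int_t^1Z(s,t)\,ds-\int_t^1Z(t,s)\,dB_s .
\]
The assumptions of Theorem \ref{full} hold, and the interior control $\psi=0$ is
feasible.

For $n\ge1$ put $t_n=1-2^{-n}$, $\delta_n=16^{-n}$, $I_n=[t_n,t_n+\delta_n)$ and
$I'_n=[t_n+\delta_n,t_{n+1})$. The length $\ell_n$ of $I'_n$ is at least
$2^{-n-2}$. Define
\[
\tau_n=\inf\{t\ge t_n:|B_t-B_{t_n}|=\ell_n/2\}\wedge(t_n+\delta_n),\qquad
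O=\bigcup_n\{(t,\omega):t_n\le t<\tau_n\},
\]
\[
Y^*=\sum_n\ell_n^{-1}(B_{\tau_n}-B_{t_n})1_{I'_n},\qquad\psi^*=Y^*-1_O .
\]
Then $\int_t^1\cZ Y^*(s,t)\,ds=1_O(t)$, so $Y^*$ is the state of $\psi^*$. We have
$EY^*=0$. Moreover, $\psi^*=-1$ on $O$, and $|\psi^*|\le1/2$ elsewhere. Put
\[
\bar h=\sum_n\delta_n^{-1/2}1_{I_n},\qquad\bar p=1_O\bar h,\qquad
\chi(s)=\bar p(s)-\bar h(s)-\int_0^s\bar p\,dB .
\]
The function $\bar h$ is integrable and belongs to $\cM\setminus L^2(0,1)$. The
process $\chi$ belongs to $\LL$. Indeed, the stochastic integral has second
moment at most $n$ on $[t_n,t_{n+1})$, and Doob's inequality gives
\[
\|\bar p-\bar h\|^2\le\sum_nP(\tau_n<t_n+\delta_n)
\le\sum_n4\delta_n/\ell_n^2<\infty .
\]

Take $J=(\chi,Y)$. For a feasible control, $EY=0$, and the It\^o isometry gives
\[
J=\sum_nE\int_{I_n}\bar p(t)\Big[Y(t)-\int_t^1Z(s,t)\,ds\Big]dt
=E\int_0^1\bar p\,\psi\,dt\ge-E\int_0^1\bar p\,dt .
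\]
Equality holds for $\psi^*$, so $\psi^*$ is optimal. The pair $(1,\bar h)$ is a
multiplier, with adjoint process $\bar p$.

Let $(\lambda,h)\in[0,\infty)\times\cM$ be any multiplier for $\psi^*$. By
\eqref{min}, its adjoint process $p$ vanishes off $O$. So $p'=p-\lambda\bar p$
vanishes on every $I'_n$, and it solves
\[
p'(s)=h(s)-\lambda\bar h(s)+\int_0^sp'\,dB .
\]
The variance of $p'(s)$ is $\|p'\|^2_{[0,s]}$, and it is zero for almost every
$s\in I'_n$. Hence $p'=0$ and $h=\lambda\bar h$. Thus the only multiplier with
$h\in L^2(0,1)$ is $(0,0)$.

This problem belongs to the class studied in \cite{WX}: take $b=\sigma=0$ and
$f(s)=\chi(s)/s$, and maximize the double integral of $-X(s)Y(s)$ over $t<s$. In
the variational inequality of \cite{WX}, the weight of this cost and the total
square integrable multiplier of the constraints must then both vanish.
\end{example}

\begin{thebibliography}{99}

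\bibitem{Ba} S. Banach, \"Uber einige Eigenschaften der lakun\"aren
trigonometrischen Reihen, \emph{Studia Math.} 2 (1930), 207--220.

\bibitem{E} I. Ekeland, On the variational principle, \emph{J. Math. Anal.
Appl.} 47 (1974), 324--353.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, A dynamic maximum
principle for the optimization of recursive utilities under constraints,
\emph{Ann. Appl. Probab.} 11 (2001), 664--693.

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.} 39
(1953), 42--47.

\bibitem{Fa} H. O. Fattorini, \emph{Infinite Dimensional Optimization and
Control Theory}, Cambridge University Press, 1999.

\bibitem{GLZ} D. Goreac, J. Li and X. Zhang, Controllability concepts for
mean-field dynamics with reduced-rank coefficients, arXiv:2503.14278.

\bibitem{H} Y. Hamaguchi, Global maximum principle for optimal control of
stochastic Volterra equations with singular kernels: an infinite dimensional
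approach, arXiv:2503.07514.

\bibitem{JZ} S. Ji and X. Y. Zhou, A maximum principle for stochastic optimal
control with terminal state constraints, and its applications, \emph{Commun.
Inf. Syst.} 6 (2006), 321--338.

\bibitem{LY} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite
Dimensional Systems}, Birkh\"auser, 1995.

\bibitem{LLZ} X. Liu, Q. L\"u and X. Zhang, Finite codimensional controllability
and optimal control problems with endpoint state constraints, \emph{J. Math.
Pures Appl.} 138 (2020), 164--203.

\bibitem{LLZZ} X. Liu, Q. L\"u, H. Zhang and X. Zhang, Verifiable constraint
qualifications for infinite-dimensional optimization problems and their
applications to optimal control problems, arXiv:2102.00652.

\bibitem{M} B. S. Mordukhovich, \emph{Variational Analysis and Generalized
Differentiation I}, Springer, 2006.

\bibitem{P} S. Peng, Backward stochastic differential equation and exact
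controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4
(1994), 274--284.

\bibitem{SWY} Y. Shi, T. Wang and J. Yong, Optimal control problems of
forward-backward stochastic Volterra integral equations, arXiv:1404.7577.

\bibitem{SYZ} J. Sun, L. Yuan and X. Zuo, Exact controllability of
backward-structured mean-field SDEs: Hautus criteria and initial-time dichotomy,
arXiv:2609.23072.

\bibitem{WY} T. Wang and J. Yong, Spike variations for stochastic Volterra
integral equations, arXiv:2205.13486.

\bibitem{WZ} T. Wang and H. Zhang, Optimal control problems of forward-backward
stochastic Volterra integral equations with closed control regions,
arXiv:1602.05661.

\bibitem{WX} Q. Wei and X. Xiao, An optimal control problem of forward-backward
stochastic Volterra integral equations with state constraints, arXiv:1211.1740.

\bibitem{Y06} J. Yong, Backward stochastic Volterra integral equations and some
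related problems, \emph{Stochastic Process. Appl.} 116 (2006), 779--795.

\bibitem{Y07} J. Yong, Continuous-time dynamic risk measures by backward
stochastic Volterra integral equations, \emph{Appl. Anal.} 86 (2007),
1429--1442.

\bibitem{Y08} J. Yong, Well-posedness and regularity of backward stochastic
Volterra integral equations, \emph{Probab. Theory Related Fields} 142 (2008),
21--77.

\end{thebibliography}

\end{document}
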